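# When Prediction Gives Good Incentives: A Causal Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Miller, Milli and Hardt showed that deciding whether any classifier incentivizes improvement is as hard as orienting a causal graph, and they cautioned against non-causal features. We ask when the ordinary predictor, fitted to observational data on all features, gives good incentives anyway. Throughout, actions propagate along the causal graph.

First, suppose there are no hidden variables, the label and its children have additive noise, the label enters its children linearly, and gaming shifts those children at a cost separate from other effort. All other mechanisms are arbitrary. Under mild regularity, the Bayes predictor then induces *first-best effort from every individual*, with no knowledge of the graph or the costs, although it does not prevent wasteful gaming. For Gaussian data it is, up to a constant, the only score that does so in every compatible model.

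Second, for linear models with arbitrary hidden variables, we give a complete characterization. Least squares either always rewards an action by exactly its effect on the label, or always rewards it by a fraction of that effect, or rewards it with the wrong sign on an open set of parameters. A polynomial-time graphical test decides which case holds.

## 1 Introduction

Most scores that affect people's lives are built to predict. A lender regresses repayment on whatever it has on file, and an employer does the same for job performance. Neither knows which features are causes of the outcome and which are symptoms. Once published, the score nevertheless tells people what to work on.

Miller et al. (2019, 2020) gave a reason to distrust the result. Only interventions on causes can improve the label, and an oracle that decides whether a classifier with good incentives exists can orient the edges of a causal graph. They concluded that incentive design requires causal inference, and suggested favoring causal features. Much later work accordingly either takes the causal structure as known, or learns it by deploying several rules and watching the responses (Shavit et al., 2020; Harris et al., 2022; Yan et al., 2023).

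The reduction, however, concerns *deciding* whether improvement is possible. It leaves room for a rule that produces the right improvement in whichever causal model is true, while its designer never finds out which that is. We show that in a broad class of models such a rule exists, and that it is the one already in use. For linear models, we then determine exactly how far this survives hidden variables.

**Prediction without hidden variables.** Call a child of the label a *proxy*. Suppose that the label and the proxies have additive noise, that the label enters each proxy linearly, and that gaming a proxy shifts it. Under continuity and support conditions, every action on the other features changes the Bayes predictor by exactly the amount that it changes the label (Theorem 4.1). This holds for each individual, for actions of any size, and however much she games at the same time.

If the costs of effort and gaming add up, she therefore exerts the effort she would exert if she were paid her true label. No score, whatever causal knowledge went into it, obtains more improvement for the same effort cost. The class contains all linear Gaussian models, including those in which no edge can be oriented from data.

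Retraining can replace the assumptions on mechanisms. For finite-valued Markovian models and identical individuals who act in advance, every stable point with full support has first-best effort (Theorem 4.2).

**Prediction with hidden variables.** Our second main result treats least squares in linear models on an arbitrary DAG with an arbitrary set of observed nodes (Theorem 5.1). Each ancestor of the label is of exactly one of three graphical types.

- At a *screened* node, the score reproduces the effect of an action exactly.
- At a *ladder* node, it reproduces a fraction in $[0,1)$ of the effect.
- At every other node, it reverses the sign of the effect on an open set of parameters.

This gives a necessary and sufficient condition on the graph for least squares never to lead anyone to lower her label. Under the same condition, with Gaussian noise and a common monotone cost, adaptation never reduces optimal profit and no profit-maximizing classifier has negative improvement (Proposition 6.1).

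These results are consistent with the reduction of Miller et al. The predictor does not reveal whether improvement took place, and it does not stop people from spending on gaming.

## 2 Causal background

A structural causal model assigns to each node $v$ of a DAG an equation $V_v:=g_v(\mathbf{PA}_v,U_v)$ (Pearl, 2009). We take the noises $U_v$ to be independent, so the model is Markovian, and represent confounding by hidden nodes. One node is the label $Y$. The features $X$ are the variables in a set $O\not\ni Y$ of observed nodes. A node counts as its own ancestor.

A model is *linear* if $V_v:=\sum_{u\to v}\lambda_{uv}V_u+U_v$, where $U_v$ has mean zero and variance $\omega_v>0$. Its *parameters* are the $\lambda_{uv}$ and $\omega_v$. We use one standard fact (Spirtes et al., 2000).

**Fact 2.1.** *In linear Gaussian models on a DAG, for distinct nodes $u,v\notin O$, the conditional covariance $\mathrm{Cov}(V_u,V_v\mid X)$ vanishes for all parameters if and only if $O$ d-separates $u$ and $v$.*

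## 3 Adaptation and first-best effort

As a running example, consider an employer who predicts a programmer's skill $Y$ from hours of practice $X_1$ and the size of her portfolio $X_2$. Practice builds skill, and both enlarge the portfolio. She can also pad the portfolio directly.

An *action* $a=(a_j)$ replaces the equation of each feature $j$ by $X_j:=g_j(\mathbf{PA}_j,U_j;a_j)$, where $a_j=0$ leaves it unchanged. Write $X^a$ and $Y^a$ for the resulting variables, computed from the same noise $U$. An action therefore has downstream effects on the features that the score sees. This is the situation described in Section 3.4 of Miller et al. (2019) and formalized by Yan et al. (2023). It differs from evaluating the score at $x+a$.

Each individual has a cost $c(a)\in[0,\infty]$ with $c(0)=0$, and some information $\mathcal I$ about her own noise. She may know nothing, her features, or all of $U$. Costs and information may vary across individuals. Facing a score $f$, she chooses

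$$a^*\in\arg\max_a\ \mathbb E[f(X^a)\mid\mathcal I]-c(a).$$

We consider scores for which best responses exist and the expectations below are finite. Following Miller et al., the *improvement* is $I(f)=\mathbb E[Y^{a^*}-Y]$.

Let $C$ be the set of proxies. Write $a=(e,b)$, where the *gaming* $b$ collects the actions on proxies and the *effort* $e$ collects the others. Proxies are not ancestors of $Y$, so $Y^a=Y^e$.

**Definition 3.1.** A cost is *separable* if $c(e,b)=c_1(e)+c_2(b)$, with $c_1(0)=c_2(0)=0$. An effort is then *first-best* if it maximizes $\mathbb E[Y^e\mid\mathcal I]-c_1(e)$. A cost is *monotone* if $c(0,b)<c(e,b)$ whenever $e\ne0$ and $c(e,b)<\infty$.

A sum of per-feature costs is separable whichever features turn out to be proxies. The decision-maker need not know the split.

## 4 Good incentives need not require causal inference

In this section every node other than $Y$ is observed, and $m(x)=\mathbb E[Y\mid X=x]$ is the Bayes predictor on the population before adaptation.

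### 4.1 The Bayes predictor induces first-best effort

**Example 4.1.** Let $X_1:=U_1$, $Y:=X_1+U_Y$ and $X_2:=Y+2X_1+U_2$, with standard normal noise. Then $m(x)=(x_2-x_1)/2$. The score rewards the proxy and puts a *negative* weight on the only cause. Yet a unit of practice raises $Y$ by $1$ and $X_2$ by $3$, so it raises the score by exactly $1$.

The same distribution arises from a model with causal order $X_2,Y,X_1$. There, a unit shift of $X_2$ raises $Y$ by $4/11$ and $X_1$ by $3/11$. The same score rises by $(1-3/11)/2=4/11$, which is again exact.

The following assumption captures the reason.

**Assumption 4.1 (Additive proxies).** *The label and the proxies $j\in C$ satisfy*

$$Y:=g(X)+U_Y,\qquad X_j:=\lambda_jY+h_j(X)+U_j+b_j,$$

*where $g$ and $h_j$ are continuous functions of the respective parent features. With $Z=(\lambda_jU_Y+U_j)_{j\in C}$, the function $r(z)=\mathbb E[U_Y\mid Z=z]$ has a continuous version. Adapted features stay in the support of $X$.*

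The equations of the other features, and the ways actions alter them, are unrestricted. The continuity and support conditions serve only to make $m$ well defined at every reachable point. The proof shows that $m$ has a continuous version, which is unique on the support, and we use that version.

**Theorem 4.1.** *Suppose Assumption 4.1 holds.*

1. *For every value of the noise and every action $a=(e,b)$,*
$$m(X^a)-m(X)=\big(Y^e-Y\big)+\big(r(Z+b)-r(Z)\big).\tag{1}$$
2. *If an individual's cost is separable, the effort in each of her best responses to $m$ is first-best.*
3. *Let $f=\varphi\circ m$ with $\varphi$ nondecreasing, for instance a threshold classifier. If an individual's cost is monotone and her information determines $Y^e-Y$ for each $e$, then each of her best responses satisfies $Y^{a^*}\ge Y$.*

*Proof.* Let $U'$ collect the noises of the features outside $C$. Substituting the equation of $Y$ into those of the proxies gives, before adaptation,

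$$X_j=\lambda_jg(X)+h_j(X)+Z_j,\qquad j\in C.$$

No other feature's equation involves $Y$. Solving in topological order shows that $X$ is a function of $(Z,U')$. Conversely, $Z=z(X)$, where $z_j(x)=x_j-\lambda_jg(x)-h_j(x)$. Thus

$$\sigma(Z)\subseteq\sigma(X)\subseteq\sigma(Z,U').$$

Since $U'$ is independent of $(U_Y,Z)$, we have $\mathbb E[U_Y\mid Z,U']=r(Z)$. The tower property gives $\mathbb E[U_Y\mid X]=r(Z)$. Hence $m(x)=g(x)+r(z(x))$ is a continuous version of the Bayes predictor.

Under the action $a$, the equation of $Y$ is unchanged, so $g(X^a)=Y^e-U_Y$. Therefore

$$z_j(X^a)=\lambda_j\big(Y^e-g(X^a)\big)+U_j+b_j=Z_j+b_j.$$

This gives $m(X^a)=Y^e-U_Y+r(Z+b)$. Subtracting the case $a=0$ proves (1).

For part 2, up to a constant, the individual's objective is

$$\Big(\mathbb E[Y^e\mid\mathcal I]-c_1(e)\Big)+\Big(\mathbb E[r(Z+b)\mid\mathcal I]-c_2(b)\Big).$$

A maximizer maximizes each bracket.

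For part 3, suppose a best response $(e,b)$ has $Y^e<Y$. Then $e\neq0$. By (1), the action $(0,b)$ gives a larger value of $m$, and hence at least as large a value of $f$. It also costs strictly less, a contradiction. □

The information condition in part 3 holds in any additive noise model if individuals know their features, because the features determine the noise of every proper ancestor of $Y$. The proof uses independence only between $U'$ and $(U_Y,U_C)$, so confounding within either group is allowed.

Part 2 makes prediction optimal among all scores in the following sense. Let $\mathrm{cost}(f)$ be the population mean of $c_1(e^*)$ under $f$.

**Corollary 4.1.** *Under Assumption 4.1 and separable costs, for every $k>0$ and every score $f$,*

$$k\,I(km)-\mathrm{cost}(km)\ \ge\ k\,I(f)-\mathrm{cost}(f).$$

*In particular, no score with $\mathrm{cost}(f)\le\mathrm{cost}(km)$ yields more improvement than $km$. If any score incentivizes improvement, so does $km$ for all large $k$.*

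*Proof.* Responding to $km$ at cost $c$ is the same as responding to $m$ at cost $c/k$. By Theorem 4.1, each individual's effort then maximizes $k\,\mathbb E[Y^e-Y\mid\mathcal I]-c_1(e)$. Compare it with her effort under $f$ and average. The last claim follows from $I(km)\ge I(f)-\mathrm{cost}(f)/k$. □

### 4.2 For Gaussian data, no other score works

A nondegenerate Gaussian law on $d$ features and a label is generated by a linear model for each of the $(d+1)!$ causal orders: regress every variable on its predecessors. With shifts as actions, all these models satisfy Assumption 4.1. One score is therefore first-best in all of them, and no other score is.

**Proposition 4.1.** *Let $(X,Y)$ be centered and nondegenerate Gaussian. Consider shift actions by individuals who know their features, in all linear models without hidden nodes that generate this law.*

1. *If all best responses to $f$ have first-best effort for all separable costs, then $f-m$ is constant.*
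2. *If no best response to $f$ lowers the label for any monotone cost, then $f(x')\le f(x)$ whenever $m(x')<m(x)$.*

*Proof.* Take a model in which $Y$ comes last. It has no proxies, and $Y:=m(X)+U_Y$. Consider an individual at $x$ whose only nonzero action of finite cost leads to $x'$, at cost $\kappa>0$. Put $\Delta m=m(x')-m(x)$ and $\Delta f=f(x')-f(x)$.

For part 1, we need $\Delta f>\kappa$ whenever $\Delta m>\kappa$, and $\Delta f<\kappa$ whenever $\Delta m<\kappa$. As $\kappa$ is arbitrary, $\Delta f$ and $\Delta m$ have equal positive parts. Exchanging $x$ and $x'$ gives $\Delta f=\Delta m$.

For part 2, if $\Delta m<0<\Delta f$, then for $\kappa<\Delta f$ she moves and her label falls. □

### 4.3 Retraining handles arbitrary mechanisms

Some restriction on gaming is needed in Theorem 4.1.

**Example 4.2.** In Example 4.1, let a shift $a$ of $X_1$ cost $a^2/2$, and let individuals overwrite $X_2$ with a large constant at no cost. Nearly everyone overwrites. Practice then no longer reaches the score through $X_2$, so those who overwrite choose $a=-1/2$, and $I(m)<0$.

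Here the predictor fails because it is out of date. To study retraining, consider any Markovian model with finite-valued variables and $Y\in[0,1]$. Actions may change the equations of the features arbitrarily. Individuals share a separable cost and act before learning anything about $U$.

In round $t$ everyone takes the action $(e_t,b_t)$. Let $Q_{e,b}$ be the law of $(X,Y)$ under $(e,b)$, and let $m_t$ be the Bayes predictor for $Q_{e_{t-1},b_{t-1}}$. Define

$$W(e)=\mathbb E[Y^e]-c_1(e),\qquad u_t(e)=\mathbb E_{Q_{e,b_t}}[m_t(X)]-c_1(e),$$

$$\delta_t=\sup_e\mathrm{TV}(Q_{e,b_t},Q_{e,b_{t-1}}),\qquad \mathrm{Reg}_T=\sup_e\sum_{t=1}^T\big(u_t(e)-u_t(e_t)\big).$$

**Theorem 4.2.** *In this setting, if the features have full support in every round, then*

$$\frac1T\sum_{t=1}^TW(e_t)\ \ge\ \sup_eW(e)-\frac{\mathrm{Reg}_T}T-\frac2T\sum_{t=1}^T\delta_t.$$

*In particular, if $(e,b)$ gives full support and is a best response to the Bayes predictor of $Q_{e,b}$, then $e$ is first-best.*

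*Proof.* The Markov factorization gives

$$Q_{e,b}(y\mid x)\ \propto\ p(y\mid \mathrm{pa}_Y)\prod_{j\in C}p_j(x_j\mid\mathrm{pa}_j;b_j),$$

because the other factors do not involve $y$. The right side does not involve $e$. So $m_t$ is a Bayes predictor for $Q_{e,b_{t-1}}$ for every $e$, and its mean under that law is $\mathbb E[Y^e]$.

Since $m_t\in[0,1]$, it follows that $|u_t(e)-W(e)|\le\delta_t$ for every $e$ of finite cost. Summing over $t$ proves the inequality. For the last claim, take a constant sequence of actions. □

Best responses have $\mathrm{Reg}_T\le0$. The bound also covers individuals who learn from their scores with low regret, in which case neither side needs to know the graph. We do not claim that retraining always converges.

## 5 With hidden variables, the graph decides when least squares is safe

We now take a linear model on any DAG $G$, with any nonempty observed set $O$. The score $m=\beta^\top X$ is the population least squares predictor of $Y$. An action at a node adds a constant to its equation. The node may be hidden, and may be $Y$ itself.

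Fix an ancestor $A$ of $Y$. Let $\tau$ and $s$ be the changes in $Y$ and in $m$ caused by a unit action at $A$. These are the coefficients of $U_A$ in $Y$ and in $m$, so

$$\omega_A(\tau-s)=\mathrm{Cov}(U_A,\,Y-m).\tag{2}$$

Only second moments matter, so we may take the noise to be Gaussian. We also delete all nodes that are ancestors of neither $Y$ nor an observed node. This affects neither $\tau$ nor $s$.

### 5.1 The characterization

The *corridor* $K$ is the set of nodes on directed paths from $A$ to $Y$, including both ends. A *tap* is a corridor node with a child outside $K$. An *inlet* is a hidden node outside $K$ with a child in $K$. Let $G^\circ$ be $G$ with all edges into corridor nodes deleted.

Suppose every tap lies on every directed path from $A$ to $Y$. Then the taps occur in the same order $t_1,\dots,t_n$ on all these paths. For $0\le i\le n$, let $K_i$ be the set of corridor nodes with exactly $i$ taps as proper ancestors, and let $N_i$ be the set of inlets with a child in $K_i$. The *ports* are the sets

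$$\{t_1\},\dots,\{t_n\},\ N_0,\dots,N_n.$$

**Definition 5.1.** Add to $G$ a root $A^*$ whose only child is $A$. The node $A$ is *screened* if $O$ d-separates $A^*$ from $Y$. It is a *ladder* node if

1. no corridor node is observed,
2. every tap lies on every directed path from $A$ to $Y$, and
3. the ports are pairwise disjoint and pairwise d-separated by $O$ in $G^\circ$.

Otherwise $A$ is *reversible*.

A ladder node is not screened, since a directed path through hidden nodes is d-connecting. All conditions reduce to reachability and d-separation, so the type can be computed in polynomial time.

**Theorem 5.1.** *Let $A$ be an ancestor of $Y$ in a linear model on $G$.*

1. *If $A$ is screened, then $s=\tau$ for all parameters.*
2. *If $A$ is a ladder node, then for all parameters $s=\rho\tau$ with $0\le\rho<1$. If there are no taps, $\rho=0$. Otherwise $\rho>0$ for almost all parameters.*
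3. *If $A$ is reversible, then $s\tau<0$ on a nonempty open set of parameters.*

**Example 5.1.** The search engine example of Miller et al. (2019) has the graph $X_1\to Y\to X_2$, with only $X_2$ observed. Here $X_1$ is a ladder node whose single tap is $Y$. The purely non-causal predictor never points effort the wrong way.

Now add a hidden common cause $B$ of $Y$ and $X_2$. The inlet $B$ is d-connected to the tap through the collider $X_2$, so $X_1$ is reversible. Indeed, with unit variances, $Y:=X_1+B+U_Y$ and $X_2:=Y-4B+U_2$ give $\tau=1$ and $s=-1/12$.

Before proving the theorem, we state its consequence for incentives. Call a cost *coordinatewise monotone* if it is a finite function of $(|a_v|)_v$ that is strictly increasing in each argument.

**Corollary 5.1.** *Let individuals act on a set $\mathcal A$ of nodes. The following are equivalent.*

1. *No ancestor of $Y$ in $\mathcal A$ is reversible.*
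2. *For all parameters, all coordinatewise monotone costs and all nondecreasing $\varphi$, no best response to $\varphi\circ m$ lowers the label.*

*Proof.* Write $\tau_v,s_v$ for the effects of a unit action at $v$. Assume condition 1, and suppose a best response has $\tau_va_v<0$. Then $v$ is an ancestor of $Y$, and Theorem 5.1 gives $s_va_v\le0$. Setting $a_v=0$ saves cost without lowering the score, a contradiction. So $\sum_v\tau_va_v\ge0$.

Conversely, let $A\in\mathcal A$ be reversible, and choose parameters with $s_A\tau_A<0$. Under the cost $\sum_vc_va_v^2/2$, the best response to $m$ changes the label by $\sum_vs_v\tau_v/c_v$. This is negative when $c_A$ is small. □

### 5.2 Proof of the characterization

Lemma 5.1 proves part 1 and handles corridors that contain an observed node. For hidden corridors, Lemma 5.2 translates the ladder condition into linear algebra, Lemma 5.3 proves part 2, and Lemma 5.4 completes part 3. Since $s$ and $\tau$ are continuous, one parameter value with $s\tau<0$ suffices for part 3.

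**Lemma 5.1.** *We have $s=\tau$ for all parameters if and only if $A$ is screened. If $A$ is not screened and $K$ contains an observed node, then $s\tau<0$ for some parameters.*

*Proof.* Give $A^*$ variance $\omega^*$ and edge coefficient $\lambda^*$. Absorbing $\lambda^*A^*$ into $U_A$ yields a linear model on $G$, and every such model arises in this way with $\lambda^*\neq0$. We have

$$\mathrm{Cov}(A^*,Y\mid X)=\mathrm{Cov}(A^*,Y-m)=\lambda^*\omega^*(\tau-s).$$

The first claim now follows from Fact 2.1.

Let $D=\tau-s$. We show that $D$ does not depend on the coefficients of edges leaving observed nodes. Let $L$ be the vector of unobserved variables, including $Y$, and write the structural equations as $U=M_XX+M_LL$. The matrix $M_L$ involves only edges leaving unobserved nodes. With $\Omega=\mathrm{diag}(\omega_v)$, the Gaussian density gives

$$\mathrm{Cov}(L\mid X)=(M_L^\top\Omega^{-1}M_L)^{-1},\qquad \mathrm{Cov}(U,L\mid X)=M_L\,\mathrm{Cov}(L\mid X).$$

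By (2), $\omega_AD$ is an entry of the second matrix, as required.

Now take an edge from an observed corridor node to another corridor node, with coefficient $\lambda$. Then $\tau=\tau'+\lambda\tau''$, where $\tau',\tau''$ are polynomials in the other coefficients and $\tau''$ is not identically zero. If $A$ is not screened, $D$ is a nonzero rational function. Choose the other parameters so that $D\ne0$ and $\tau''\neq0$, and then choose $\lambda$ so that $\tau=D/2$. This gives $s=-\tau\ne0$. □

From now on, no corridor node is observed. A node that is both a descendant and an ancestor of corridor nodes belongs to $K$. So directed paths that leave $K$ never return, and every parent $B\notin K$ of a corridor node is a function of the noises outside $K$. The equations outside $K$ involve the corridor only through the vector $t$ of tap values. Therefore

$$X=Ht+\varepsilon,\tag{3}$$

where $\varepsilon$ is a linear function of the noises outside $K$. The matrix $\Sigma=\mathrm{Cov}(\varepsilon)$ is positive definite, because each observed node has its own noise.

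Each column $H_i$ of $H$ is a nonzero polynomial in the coefficients. Indeed, a child of a tap outside $K$ is not an ancestor of $Y$, so it is an ancestor of an observed node.

For parents $B,B'\notin K$ of corridor nodes, let $B^\perp=B-\mathbb E[B\mid\varepsilon]$ and put

$$J=H^\top\Sigma^{-1}H,\qquad\gamma(B)=H^\top\Sigma^{-1}\mathrm{Cov}(\varepsilon,B),\qquad S(B,B')=\mathrm{Cov}(B^\perp,B'^\perp).$$

These quantities depend neither on edges into $K$ nor on noise in $K$. If $B$ is observed, it is a coordinate of $\varepsilon$ whose row in $H$ is zero. In that case $B^\perp=0$ and $\gamma(B)=0$.

**Lemma 5.2.** *Assume conditions 1 and 2 of Definition 5.1. Condition 3 holds if and only if, for all parameters:*

- **(L1)** *$J$ is diagonal;*
- **(L2)** *$\gamma(B)=0$ for every inlet $B$;*
- **(L3)** *$S(B,B')=0$ whenever $B\in N_i$, $B'\in N_j$ and $i\ne j$.*

*Proof.* Consider a linear Gaussian model on $G^\circ$. Its taps are roots. Rescaling a root and its outgoing edges does not change which conditional covariances vanish, so we may take the tap values $t^\circ$ to be standard normal. The features are $X^\circ=Ht^\circ+\varepsilon$, and each inlet satisfies

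$$B=\mathrm{Cov}(B,\varepsilon)\Sigma^{-1}X^\circ-\gamma(B)^\top t^\circ+B^\perp,$$

with $B^\perp$ independent of $(t^\circ,\varepsilon)$. Writing $\Gamma=(\mathrm{Id}+J)^{-1}$, we obtain

$$\mathrm{Cov}(t^\circ\mid X^\circ)=\Gamma,\qquad\mathrm{Cov}(t^\circ,B\mid X^\circ)=-\Gamma\gamma(B),$$

$$\mathrm{Cov}(B,B'\mid X^\circ)=\gamma(B)^\top\Gamma\gamma(B')+S(B,B').$$

So (L1)–(L3) together say exactly that members of different ports are conditionally uncorrelated. A hidden node has positive conditional variance, so this fails if two ports overlap. For disjoint ports, apply Fact 2.1. □

Both remaining lemmas use the following change of coordinates. Let $J^+$ be the pseudoinverse of $J$, so that $HJ^+J=H$. Define

$$\zeta=H^\top\Sigma^{-1}\varepsilon,\qquad R=H^\top\Sigma^{-1}X=Jt+\zeta,\qquad X'=X-HJ^+R=\varepsilon-HJ^+\zeta.$$

Then $\mathrm{Cov}(\zeta)=J$ and $\mathrm{Cov}(X',\zeta)=H-HJ^+J=0$. The coordinates of $(X',R)$ span the same space as those of $X$, and the coordinates of $(X',\zeta)$ span the same space as those of $\varepsilon$.

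Let a tilde denote the residual after regression on $X'$. Corridor noises are unchanged by this operation. Under (L2), each outside parent $B$ is uncorrelated with $\zeta$, and hence

$$\tilde B=B^\perp,\qquad\tilde R=J\tilde t+\zeta,\qquad Y-m=\tilde Y-\mathbb E[\tilde Y\mid\tilde R].\tag{4}$$

**Lemma 5.3.** *If $A$ is a ladder node, then $s=\rho\tau$, where*

$$\rho=1-\prod_{i=1}^n\frac1{1+J_{ii}P_i}$$

*for some $P_1,\dots,P_n>0$.*

*Proof.* Every edge within $K$ lies on a directed path from $A$ to $Y$, and that path contains all the taps. So a corridor parent of a node in $K_i$ either lies in $K_i$ or equals $t_i$. Put $t_0=U_A$ and $t_{n+1}=Y$. Solving the equations in $K_i$ and using (4) gives

$$\tilde t_{i+1}=\tau_i\tilde t_i+\xi_i\quad(0\le i\le n),\qquad\tilde R_i=J_{ii}\tilde t_i+\zeta_i\quad(1\le i\le n).$$

Here $\tau_0\cdots\tau_n=\tau$, and $\xi_i$ is a linear combination of the $U_v$ with $v\in K_i\setminus\{A\}$ and the $B^\perp$ with $B\in N_i$. If $t_n=Y$, then $\tau_n=1$ and $\xi_n=0$. By (L1) and (L3), the jointly Gaussian variables $U_A,\xi_0,\dots,\xi_n,\zeta_1,\dots,\zeta_n$ are independent.

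We can thus run the recursion of Kalman (1960). Let $\eta_i=\tilde t_i-\mathbb E[\tilde t_i\mid\tilde R_1,\dots,\tilde R_i]$, so that $\eta_0=U_A$. After regression on $\tilde R_1,\dots,\tilde R_{i-1}$, the residuals of $\tilde t_i$ and $\tilde R_i$ are

$$p_i=\tau_{i-1}\eta_{i-1}+\xi_{i-1}\qquad\text{and}\qquad J_{ii}p_i+\zeta_i.$$

Let $P_i=\mathrm{Var}(p_i)$, which is at least $\omega_{t_i}>0$. Regressing the first residual on the second gives

$$\eta_i=\frac{p_i-P_i\zeta_i}{1+J_{ii}P_i}.$$

This is also valid when $J_{ii}=0$, since then $\zeta_i=0$. Consequently

$$\mathrm{Cov}(U_A,\eta_i)=\frac{\tau_{i-1}}{1+J_{ii}P_i}\,\mathrm{Cov}(U_A,\eta_{i-1}).$$

By (4), $Y-m=\tau_n\eta_n+\xi_n$. Now (2) gives $\tau-s=\tau\prod_i(1+J_{ii}P_i)^{-1}$. □

Since $J_{ii}>0$ exactly when $H_i\neq0$, this proves part 2 of the theorem.

**Lemma 5.4.** *If no corridor node is observed and $A$ is not a ladder node, then $s\tau<0$ for some parameters.*

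*Proof.* We may set noise variances in $K$ to zero. The matrix $\mathrm{Cov}(X)$ remains positive definite, so $s$ is continuous at such parameters, and $s\tau<0$ persists when the variances are made slightly positive. We may also multiply any column $H_i$ by a scalar, by rescaling the edges that leave $K$ at that tap. This changes neither $\varepsilon$ nor the inlets.

*Case 1: some directed path from $A$ to $Y$ avoids a tap $w$.* Give coefficient $0$ to the edges entering $K$ from outside and to those leaving $K$ at other taps. Give coefficient $1$ to all remaining edges. Let $U_w$ have variance $1$, and let all other corridor noises vanish.

Let $h\ne0$ be the column of $w$, and put $q=h^\top\Sigma^{-1}h>0$. Let $\alpha,\alpha'>0$ be the total effects of $A$ on $w$ and of $w$ on $Y$. Then $X=hU_w+\varepsilon$ and $Y=\alpha'U_w$, so

$$\beta=\frac{\alpha'\,\Sigma^{-1}h}{1+q},\qquad s=\frac{\alpha\alpha' q}{1+q}>0.$$

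Fix a topological order. The path avoiding $w$ has an edge $u\to v$ with $u<w<v$. This edge lies on no directed path to or from $w$, so its coefficient does not affect $s$. On the other hand, $\tau$ is affine in that coefficient with positive slope. Choose the coefficient so that $\tau<0$.

In the remaining cases every tap lies on every path. By Lemma 5.2, one of (L1)–(L3) fails for some parameters, which we fix outside the corridor. In each case we choose a directed path $\pi$ from $A$ to $Y$ and give its edges coefficient $1$. Unless stated otherwise, all other edges into $K$ have coefficient $0$ and all corridor noises vanish. A unit action at $A$ then raises $Y$ and every tap by $1$. So $\tau=1$, and $s$ is the inner product of $\beta$ with the sum of the rescaled columns of $H$.

*Case 2: $J_{ij}\neq0$ for some $i<j$.* Multiply column $i$ by $\theta$, keep column $j$, and set the others to zero. Give $U_{t_j}$ variance $1$. Then $Y=U_{t_j}$ and $X=H_jU_{t_j}+\varepsilon$. In terms of the original $J$,

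$$\beta=\frac{\Sigma^{-1}H_j}{1+J_{jj}},\qquad s=\frac{\theta J_{ij}+J_{jj}}{1+J_{jj}}.$$

This is negative for a suitable $\theta$.

*Case 3: $\gamma(B)_i\neq0$ for some inlet $B$.* Keep only column $i$. Route $\pi$ through a corridor child of $B$, and give the edge from $B$ to that child coefficient $\theta$. Then $Y=\theta B$, and $X$ equals $\varepsilon$ or $\varepsilon+\theta BH_i$. As $\theta\to0$,

$$\beta=\theta\,\Sigma^{-1}\mathrm{Cov}(\varepsilon,B)+O(\theta^2),\qquad s=\theta\,\gamma(B)_i+O(\theta^2).$$

This is negative for small $\theta$ of the appropriate sign.

*Case 4: (L2) holds for all parameters, but $S(B,B')\neq0$ for some $B\in N_i$ and $B'\in N_j$ with $i<j$.* We allow $B=B'$. After a small perturbation, we may assume $H_{i+1}\neq0$. Keep only this column, and put $q=J_{i+1,i+1}>0$.

Take a child $v\in K_i$ of $B$ and a child $v'\in K_j$ of $B'$. The node $v$ is an ancestor of $t_{i+1}$, which is a proper ancestor of $v'$. So we can route $\pi$ through both. Give $B\to v$ coefficient $1$ and $B'\to v'$ coefficient $\theta$. Then $t_{i+1}=B$ and $Y=B+\theta B'$. By (4),

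$$\tilde Y=B^\perp+\theta B'^\perp,\qquad\tilde R_{i+1}=qB^\perp+\zeta_{i+1}.$$

The score is a linear function of $X'$ plus a multiple of $R_{i+1}$, with coefficient $\mathrm{Cov}(\tilde Y,\tilde R_{i+1})/\mathrm{Var}(\tilde R_{i+1})$. The action leaves $X'$ unchanged and raises $R_{i+1}$ by $q$. Hence

$$s=\frac{q\,\big(S(B,B)+\theta S(B,B')\big)}{1+q\,S(B,B)},$$

which is negative for a suitable $\theta$. □

This completes the proof of Theorem 5.1.

## 6 Without reversible actions, profit maximization does not harm

Miller et al. (2019) show that an institution gains from adaptation provided that rates of improvement are high enough. Theorem 5.1 gives a conclusion of this kind from the graph.

Let accepting an individual with label $y$ earn $y-y_0$. For a binary classifier $f$, the dynamic utility and the best static utility are

$$\mathcal U_{\rm dyn}(f)=\mathbb E\big[f(X^{a^*})(Y^{a^*}-y_0)\big],\qquad\mathcal U^*=\mathbb E\big[(\mathbb E[Y\mid X]-y_0)_+\big].$$

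**Proposition 6.1.** *Consider a linear Gaussian model in which $m$ is nonconstant and no actionable ancestor of $Y$ is reversible. Suppose individuals know their features, break ties as a function of their features, and share a continuous, coordinatewise monotone cost with compact sublevel sets. Then some threshold classifier $f^\circ$ on $m$ satisfies*

$$\mathcal U_{\rm dyn}(f^\circ)=\mathcal U^*+I(f^\circ)\ge\mathcal U^*.$$

*Every maximizer $f^*$ of dynamic utility satisfies $I(f^*)\ge I(f^\circ)\ge0$.*

*Proof.* Under any binary $f$, only individuals who end up accepted take a nonzero action. Acceptance is an event $F$ determined by $X$. Therefore

$$\mathcal U_{\rm dyn}(f)=\mathbb E\big[\mathbf 1_F\,(m(X)-y_0)\big]+I(f)\le\mathcal U^*+I(f).\tag{5}$$

Let $\ell=\max\{\sum_vs_va_v:c(a)\le1\}$ and $f^\circ=\mathbf 1[m\ge y_0+\ell]$. An individual with $m(X)<y_0$ cannot afford acceptance. One with $m(X)>y_0$ is either accepted already, or can reach acceptance at cost below $1$ by scaling down the action that attains $\ell$.

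So $F=\{m(X)>y_0\}$ almost surely, and (5) is an equality for $f^\circ$. Corollary 5.1 gives $I(f^\circ)\ge0$. Finally, (5) yields

$$I(f^*)\ge\mathcal U_{\rm dyn}(f^*)-\mathcal U^*\ge\mathcal U_{\rm dyn}(f^\circ)-\mathcal U^*=I(f^\circ).\qquad\square$$

## 7 Related Work

The causal definition of improvement, dynamic utility, and the good incentives problem are due to Miller et al. (2019, 2020). They also observed that a non-causal feature can incentivize improvement when it is expensive to manipulate. In Theorem 4.1, effort is first-best however cheap gaming is.

Shavit et al. (2020), Bechavod et al. (2021) and Harris et al. (2022) learn improving rules or causal coefficients from responses to several deployed rules in linear models. Closest to our setting, Yan et al. (2023) allow general graphs and propagating shifts, and show that proxies can be useful incentives. Given the skeleton, they recover the graph from a linear or quadratic number of deployments and then optimize the score. Theorem 4.1 uses no deployments, no skeleton and no knowledge of costs. The agent models differ in one important respect: their individuals have a hard budget, so gaming crowds out effort, and our first-best guarantee does not apply.

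Efthymiou et al. (2025) study desirable effort for a given causal graph. Góis et al. (2026) analyze the robustness and welfare properties of causal features. Avasarala et al. (2026) prove convergence of retraining with propagating actions, in the framework of Perdomo et al. (2020). Theorem 4.2 addresses a different question, namely how good the effort at a stable point is. The threshold shift in Proposition 6.1 goes back to Hardt et al. (2016).

The invariance behind Theorem 4.2 is known. Pfister et al. (2021) identify the feature sets for which prediction is stable under interventions, and Kühne et al. (2026) use such sets to control risk against a strategic follower. Both discard manipulated children of the label, whereas we keep them. König et al. (2023) show that, under causal sufficiency, the expected Bayes score after an intervention on causes equals the probability of a favorable outcome. König et al. (2025), in studying when recourse stays valid, aggregate the noise of the label and its effects much as our variable $Z$ does. What Section 4 adds is the individual-level decomposition (1) under simultaneous gaming, and the resulting optimality and uniqueness of prediction as an incentive.

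The screened case of Theorem 5.1 is the surrogacy condition of Prentice (1989), which underlies the surrogate index of Athey et al. (2019). Sign reversal is known as the surrogate paradox, and existing criteria exclude it through monotonicity or distributional conditions (Chen et al., 2007; VanderWeele, 2013; Yin et al., 2016). To our knowledge, the ladder condition and the completeness of the three cases for arbitrary graphs with hidden nodes are new. Everitt et al. (2021) give complete graphical criteria for the presence of incentives, while ours concern their sign and size under a fitted score.

In economics, Holmström and Milgrom (1991) and Baker (1992) established that a performance measure is good when its marginal response to each action matches that of the principal's value. The attenuation in the simplest ladder is familiar from the career concerns model of Holmström (1999). Theorem 5.1 identifies the linear causal structures in which the least squares measure matches the principal's value, those in which it is only attenuated, and those in which it can be perverse.

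## References

S. Athey, R. Chetty, G. Imbens, and H. Kang. The surrogate index. NBER Working Paper 26463, 2019.

S. Avasarala, V. Gupta, S. Jabbari, S. Salehkaleybar, and J. Ziani. The role of causality in algorithmic recourse. arXiv:2607.28497, 2026.

G. Baker. Incentive contracts and performance measurement. *Journal of Political Economy*, 1992.

Y. Bechavod, K. Ligett, Z. S. Wu, and J. Ziani. Gaming helps! Learning from strategic interactions in natural dynamics. *AISTATS*, 2021.

H. Chen, Z. Geng, and J. Jia. Criteria for surrogate end points. *Journal of the Royal Statistical Society B*, 2007.

V. Efthymiou, C. Podimata, D. Sen, and J. Ziani. Incentivizing desirable effort profiles in strategic classification. arXiv:2502.06749, 2025.

T. Everitt, R. Carey, E. Langlois, P. Ortega, and S. Legg. Agent incentives: A causal perspective. *AAAI*, 2021.

A. Góis, S. Günlük, N. Rosenfeld, N. Hegde, S. Lacoste-Julien, and D. Sridhar. The role of causal features in strategic classification for robustness and alignment. arXiv:2605.27163, 2026.

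M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. *ITCS*, 2016.

K. Harris, D. Ngo, L. Stapleton, H. Heidari, and Z. S. Wu. Strategic instrumental variable regression. *ICML*, 2022.

B. Holmström. Managerial incentive problems: A dynamic perspective. *Review of Economic Studies*, 1999.

B. Holmström and P. Milgrom. Multitask principal–agent analyses. *Journal of Law, Economics, and Organization*, 1991.

R. E. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 1960.

G. König, T. Freiesleben, and M. Grosse-Wentrup. Improvement-focused causal recourse (ICR). *AAAI*, 2023.

G. König, H. Fokkema, T. Freiesleben, C. Mendler-Dünner, and U. von Luxburg. Performative validity of recourse explanations. *NeurIPS*, 2025.

L. Kühne, F. Schur, and J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.

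J. Miller, S. Milli, and M. Hardt. Strategic adaptation to classifiers: A causal perspective. arXiv:1910.10362, version of November 2019.

J. Miller, S. Milli, and M. Hardt. Strategic classification is causal modeling in disguise. *ICML*, 2020.

J. Pearl. *Causality*. Cambridge University Press, 2009.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

N. Pfister, E. Williams, J. Peters, R. Aebersold, and P. Bühlmann. Stabilizing variable selection and regression. *Annals of Applied Statistics*, 2021.

R. Prentice. Surrogate endpoints in clinical trials: Definition and operational criteria. *Statistics in Medicine*, 1989.

Y. Shavit, B. Edelman, and B. Axelrod. Causal strategic linear regression. *ICML*, 2020.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

T. VanderWeele. Surrogate measures and consistent surrogates. *Biometrics*, 2013.

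T. Yan, S. Gupta, and Z. Lipton. Discovering optimal scoring mechanisms in causal strategic prediction. arXiv:2302.06804, 2023.

Y. Yin, L. Liu, Z. Geng, and P. Luo. Novel criteria to exclude the surrogate paradox and their optimalities. arXiv:1607.05454, 2016.
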